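# A short proof of the polyhedral description of restricted 2-matchings

Claude

*Autonomous unpublished manuscript*

**Abstract** Fix a graph and a collection of its odd cycles, called allowed. A restricted perfect 2-matching covers the nodes by disjoint edges, taken with value 2, and allowed cycles, taken with value 1. Pap described the convex hull of these vectors by linear inequalities and showed that a variant of his system is totally dual integral. We give a short proof of both theorems, for every graph and every collection of allowed cycles. The main step shows that if each node is missed by some maximum weight restricted 2-matching, then each node is missed by one that has no cycle. This is proved by forbidding the allowed cycles one at a time. Apart from Farkas' lemma the proof is self-contained. It does not yield a polynomial time algorithm.

**Keywords** Matching polytope · Restricted 2-matching · Total dual integrality · Gallai's lemma

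**Mathematics Subject Classification** 05C70 · 90C27

## 1 Introduction

Perfect matchings and triangle-free perfect 2-matchings are two instances of one problem, in which a prescribed collection of odd cycles may be used alongside single edges. The main theorem of Pap [10, Theorem 7], first presented in [9], describes the corresponding polytope for an arbitrary collection. His proof is a primal–dual argument built on an unweighted theorem of Cornuéjols and Hartvigsen, and we know of no other proof. In this paper the description is derived from an exchange between two optimal solutions.

Earlier work is reviewed in Sects. 1.2 and 1.3, and Sect. 1.4 outlines the proof. We begin with the definitions.

### 1.1 Notation

Throughout, $G=(V,E)$ is a finite undirected graph with $V\neq\emptyset$, in which loops and parallel edges are permitted, and $\mathcal H$ is a collection of odd cycles of $G$. Cycles are viewed as edge sets, and a loop is a cycle of length one.

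An *$\mathcal H$-matching* is a node-disjoint collection of non-loop edges and members of $\mathcal H$. We identify it with the vector $x\in\mathbb R^E$ that is 2 on the single edges, 1 on the edges of the cycles and 0 elsewhere. Thus the $\emptyset$-matchings are the vectors $2\chi_M$, where $M$ is a matching and $\chi_M$ is its characteristic vector. The set of nodes covered by $x$ is $V(x)$, and the other nodes are *exposed*. We call $x$ *perfect* if $V(x)=V$, and write $\mathcal P$ for the convex hull of the perfect $\mathcal H$-matchings.

For $F\subseteq E$, let $V(F)$ be the set of ends of the edges of $F$. Let $x(F)$ be the sum of $x$ over $F$, and let $x|_F$ agree with $x$ on $F$ and vanish elsewhere. The set of edges with both ends in $U\subseteq V$ is $E[U]$. The degree of $x$ at $v$, with loops counted twice, is $x(d(v))$. Adding up the degrees of an $\mathcal H$-matching $x$ over $V(F)$ gives

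$$x(F)\le |V(F)\cap V(x)|, \tag{1}$$

with equality if and only if $F$ contains every edge of the support of $x$ that meets $V(F)$.

For $c\in\mathbb R^E$, let $\nu_{\mathcal H}(c)$ be the maximum of $c\cdot x$ over all $\mathcal H$-matchings, perfect or not. Those attaining it are *$c$-optimal*. We write $c^+$ for the positive part of $c$, and $c+s$ for the vector obtained by adding the number $s$ to every entry.

### 1.2 Known weighted results

For $\mathcal H=\emptyset$, the polytope $\mathcal P$ is the perfect matching polytope scaled by two. It was described by Edmonds [5], and total dual integrality is due to Cunningham and Marsh [3]. Cornuéjols and Pulleyblank [2] settled the case in which exactly the triangles are forbidden, and Pap [9,10] treated arbitrary $\mathcal H$. The triangle-free problem in which no edge may be used twice is a different one; see Mömke [8].

Our first two lemmas adapt known ideas for ordinary matchings. The short proofs of Lovász [7] and Schrijver [11], [12, Chap. 25] distinguish whether or not some node is covered by every optimal matching. Schrijver's induction then lowers the weights, either at one node or on all edges. Cygan, Gabow and Sankowski [4] recover the blossoms of a dual solution by applying thresholds to suitably shifted edge weights.

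### 1.3 Known unweighted results

A graph is *factor-critical* if, for each node $v$, it has a matching that exposes only $v$. The model for our argument is Gallai's lemma.

**Theorem 1** (Gallai [6]) *A connected graph in which each node is exposed by some maximum cardinality matching is factor-critical.*

Its standard proof is repeated, with weights, in Lemma 2. Cornuéjols and Hartvigsen [1] characterized the existence of a perfect $\mathcal H$-matching and gave a structure theorem of Gallai–Edmonds type. Both results are used in [10], and neither is needed here.

### 1.4 Summary of the results and the method

Call $c\in\mathbb R^E$ *critical for $\mathcal H$* if every node is exposed by some $c$-optimal $\mathcal H$-matching. The paper is organized around the following statement.

**Theorem 2** *If $c$ is critical for $\mathcal H$, then every node is exposed by a $c$-optimal $\mathcal H$-matching that contains no cycle.*

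Any weight function becomes critical after node potentials are subtracted. Theorem 2 then reduces the problem to ordinary matchings, and the required inequality is read off from the level sets of the weights.

Theorem 2 is proved by induction on $|\mathcal H|$. Take an optimal $x$ that uses a cycle $C$, and an optimal $x'$ that exposes a node of $C$. If one can move from $x'$ towards $x$ inside the convex hull of the solutions avoiding $C$, then one of these solutions can replace $x$. Otherwise some inequality blocks the move. Its form is known by induction, and it exhibits a node set on which $x$ and $x'$ can be swapped. This induction is the new ingredient.

We obtain Pap's description together with his theorems on dual solutions and total dual integrality [10, Theorems 7–10]. The proof needs no contraction, no auxiliary unweighted problem and no classification of valid inequalities into types. Pap's algorithm for special collections $\mathcal H$ [10, Theorem 6] is a separate result, which we do not reprove.

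## 2 The polyhedral description

The definitions and theorems of this section are those of [10].

A family of sets is *laminar* if any two members are nested or disjoint. A laminar family $\mathcal L$ of edge sets is *nice* if the node sets $V(F)$, $F\in\mathcal L$, also form a laminar family, each graph $(V(F),F)$ is factor-critical, and every node of $G$ is exposed by some matching $M$ with

$$|M\cap F|=\tfrac12(|V(F)|-1)\quad\text{for all }F\in\mathcal L. \tag{2}$$

If such an $M$ exposes $w\in V(F)$, then $M\cap F$ covers exactly $V(F)-w$. So factor-criticality follows from the last requirement.

A *nice system* $\mathcal F=(\mathcal L,m)$ consists of a nice family and real multiplicities $m(F)\ge0$ for $F\in\mathcal L$. Put

$$\chi_{\mathcal F}=\sum_{F\in\mathcal L}m(F)\chi_F,\qquad x(\mathcal F)=\chi_{\mathcal F}\cdot x,\qquad \|\mathcal F\|=\sum_{F\in\mathcal L}m(F)(|V(F)|-1).$$

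A system is *valid* (for $\mathcal H$) if it is nice and $x(\mathcal F)\le\|\mathcal F\|$ holds for every $\mathcal H$-matching $x$, perfect or not.

Our main goal is the following theorem.

**Theorem 3** (Pap [10, Theorem 7]) *For every $G$ and $\mathcal H$, the polytope $\mathcal P$ is the solution set of*

$$x\ge0, \tag{3}$$
$$\tfrac12x(d(v))=1\quad\text{for } v\in V, \tag{4}$$
$$x(\mathcal F)\le\|\mathcal F\|\quad\text{for valid systems }\mathcal F. \tag{5}$$

A linear system is *totally dual integral* (TDI) if the dual program has an integer optimal solution for every integer objective with a finite maximum.

**Theorem 4** (Pap [10, Theorem 8]) *For every $G$ and $\mathcal H$, the following system describes $\mathcal P$ and is TDI:*

$$x\ge0, \tag{6}$$
$$x(d(v))=2\quad\text{for } v\in V, \tag{7}$$
$$x(E[U])\le|U|\quad\text{for } U\subseteq V, \tag{8}$$
$$x(\mathcal F)\le\|\mathcal F\|\quad\text{for valid systems $\mathcal F$ with integer multiplicities.} \tag{9}$$

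Both systems have infinitely many rows. As observed in [10], the valid multiplicities on a fixed nice family form a rational polyhedral cone, so it is enough to keep a Hilbert basis of each such cone. For any one objective, a single valid system suffices.

**Theorem 5** (Pap [10, Theorems 9 and 10]) *Suppose $\mathcal P\ne\emptyset$, and let $c\in\mathbb R^E$. There are $y\in\mathbb R^V$ and a valid system $\mathcal F=(\mathcal L,m)$ such that $\max_{x\in\mathcal P}c\cdot x=y(V)+\|\mathcal F\|$ and*

$$\tfrac12(y_u+y_v)+\chi_{\mathcal F}(uv)\ge c_{uv}\quad\text{for }uv\in E, \tag{10}$$

*with equality on every edge that belongs to a member of $\mathcal L$. If $c$ is integer, then $y$ and $m$ can be chosen integer.*

## 3 Critical weights and their level systems

This section contains four lemmas. The first three lead from a weight function to a valid system, and the fourth provides the set on which we will swap.

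For $y\in\mathbb R^V$, define $c^y_{uv}=c_{uv}-\frac12(y_u+y_v)$. Every $\mathcal H$-matching $x$ satisfies

$$c^y\cdot x=c\cdot x-y(V(x)). \tag{11}$$

**Lemma 1** *For every $c\in\mathbb R^E$ there is a vector $y\ge0$, integer if $c$ is integer, such that $c^y$ is critical for $\mathcal H$ and*

$$\nu_{\mathcal H}(c)=y(V)+\nu_{\mathcal H}(c^y). \tag{12}$$

*Proof* The set of vectors $y\ge0$ satisfying (12) contains $0$ and is closed. It is bounded, because $\nu_{\mathcal H}(c^y)\ge0$. Choose a member with $y(V)$ maximum, considering only integer members if $c$ is integer.

Suppose that a node $v$ is covered by all $c^y$-optimal $\mathcal H$-matchings. Take $\varepsilon>0$ such that all other $\mathcal H$-matchings have $c^y$-weight at most $\nu_{\mathcal H}(c^y)-\varepsilon$. In the integer case take $\varepsilon=1$, as (11) permits. Raising $y_v$ by $\varepsilon$ lowers the weight of each optimal solution by $\varepsilon$ and raises no weight. So $\nu_{\mathcal H}(c^y)$ drops by exactly $\varepsilon$, and (12) still holds. This contradicts the choice of $y$. □

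**Definition 1** For $c\in\mathbb R^E$ and $t\ge0$, let $G_t=(V,\{e:c_e>t\})$. A *layer* of $c$ is a nonempty set $F$ that is the edge set of a component of $G_t$ for some $t\geq 0$. These values of $t$ form an interval, whose length is denoted by $m(F)$. The layers with these multiplicities form the *level system* $\mathcal F_c$.

The interval is $[t_1,t_2)$, where $t_2$ is the least weight in $F$, and $t_1$ is the largest value of $c^+$ on the edges outside $F$ that meet $V(F)$, or 0 if there is no such edge. So $m(F)>0$, and $m(F)$ is an integer whenever $c^+$ is integer. Any two layers are nested or node-disjoint. An edge $e$ belongs to $G_t$ exactly when $t<c_e$, and therefore

$$\chi_{\mathcal F_c}=c^+. \tag{13}$$

**Lemma 2** *If $c$ is critical for $\emptyset$, then every matching $M$ of maximum $c$-weight satisfies (2) for the layers of $c$.*

*Proof* We use induction on the number of edges of positive weight. Deleting the other edges changes neither the layers nor the optimum, and the components of the remaining graph can be treated separately. So assume that $G$ is connected, $E\neq\emptyset$ and $c>0$. We first show:

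(∗) *If $a>0$ is critical for $\emptyset$, then every matching of maximum $a$-weight exposes exactly one node.*

Suppose that a maximum weight matching $M$ exposes two nodes $u$ and $w$. Choose $M,u,w$ so that the distance from $u$ to $w$ is least. As $a>0$, these nodes are not adjacent. Let $v$ be an inner node of a shortest path between them. By minimality, $M$ covers $v$. Let $N$ be a maximum weight matching exposing $v$, and let $P$ be the component of $M\triangle N$ containing $v$. It is a path starting at $v$.

The matchings $M\triangle P$ and $N\triangle P$ have the same total weight as $M$ and $N$, so both have maximum weight. The nodes $u,w$ can lie on $P$ only as its other end. Hence $M\triangle P$ exposes $v$ and at least one of $u,w$, contrary to minimality. So every maximum weight matching exposes at most one node. One of them does expose a node, so $|V|$ is odd and (∗) follows.

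Now let $\mu=\min_e c_e$. Let $s$ be the largest number in $[0,\mu]$ such that every matching of maximum $c$-weight also has maximum $(c-s)$-weight. Then $c-s$ is critical for $\emptyset$. If $s<\mu$, then by (∗) all matchings of maximum $(c-s)$-weight have the same size. They would therefore all stay maximum after a small increase of $s$. Hence $s=\mu$.

The layers of $c$ are $E$ and the layers of $c-\mu$. Equation (2) holds for $E$ by (∗), and for the other layers by induction, since $c-\mu$ has fewer positive entries than $c$. □

**Lemma 3** *Suppose that every node is exposed by a $c$-optimal $\mathcal H$-matching containing no cycle. Then $\mathcal F_c$ is valid for $\mathcal H$, and $\|\mathcal F_c\|=\nu_{\mathcal H}(c)$.*

*Proof* By assumption, $c$ is critical for $\emptyset$ and $\nu_\emptyset(c)=\nu_{\mathcal H}(c)$. By Lemma 2, the system $\mathcal F_c$ is nice. A maximum weight matching $M$ has no edge of negative weight, so (2) and (13) give $\nu_{\mathcal H}(c)=2c^+(M)=\|\mathcal F_c\|$.

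Let $x$ be an $\mathcal H$-matching, and let $z$ be its restriction to the edges of positive weight. Each cycle of $x$ either survives or falls apart into paths. The edge set of a path splits into two matchings, so $z$ is the average of two $\mathcal H$-matchings. Hence $x(\mathcal F_c)=c^+\cdot x=c\cdot z\le\nu_{\mathcal H}(c)$. □

Call $U\subseteq V$ *closed* for $x$ if $x$ vanishes on all edges between $U$ and $V\setminus U$. Equality in (1) implies that $V(F)$ is closed for $x$.

**Lemma 4** *Let $C\in\mathcal H$ and $\mathcal H'=\mathcal H\setminus\{C\}$, and let $\mathcal F$ be a level system that is valid for $\mathcal H'$. Let $x$ be an $\mathcal H$-matching with $x(\mathcal F)>\|\mathcal F\|$. Let $x'$ be an $\mathcal H'$-matching with $x'(\mathcal F)\ge\|\mathcal F\|$ that exposes a node of $C$. Then there is a set $U$, closed for both $x$ and $x'$, with $V(C)\subseteq U\subseteq V(x)$.*

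*Proof* For an $\mathcal H$-matching $z$ and a layer $F$, put

$$e_z(F)=m(F)\bigl(z(F)-|V(F)|+1\bigr),\qquad s_z(F)=\sum_{\text{layers }F'\subseteq F}e_z(F').$$

Call $F$ *$z$-full* if $z(F)=|V(F)|$. In that case, by (1), the vector $z|_F$ consists of whole components of $z$ and covers $V(F)$. Otherwise $e_z(F)\le0$, since $z(F)$ is an integer.

We claim that $s_z(F)\le0$ whenever $F$ is $z$-full and $z|_F$ is an $\mathcal H'$-matching. Take a matching $M$ that satisfies (2) and exposes a node of $V(F)$. No edge of $M\setminus F$ meets $V(F)$, so

$$z'=z|_F+2\chi_{M\setminus F}$$

is an $\mathcal H'$-matching. It agrees with $z$ on the layers contained in $F$. For any other layer $F'$, we have $z'(F')=|V(F')|$ if $F'\supsetneq F$, and $z'(F')=|V(F')|-1$ if $F'$ is node-disjoint from $F$. In both cases $e_{z'}(F')\geq 0$. Hence $s_z(F)\le z'(\mathcal F)-\|\mathcal F\|\le0$, as claimed.

For every $\mathcal H$-matching $z$, grouping the layers gives

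$$z(\mathcal F)-\|\mathcal F\|=\sum_{F\text{ maximal $z$-full}}s_z(F)\;+\sum_{F\text{ contained in no $z$-full layer}}e_z(F). \tag{14}$$

No term of the second sum is positive.

For $z=x$ the left side of (14) is positive, so some $x$-full layer $F$ has $s_x(F)>0$. By the claim, $x|_F$ contains the cycle $C$. Thus $U=V(F)$ is closed for $x$, and $V(C)\subseteq U\subseteq V(x)$.

For $z=x'$ the left side is nonnegative, while by the claim no term on the right is positive. So every term vanishes. Since $x'$ exposes a node of $U$, the layer $F$ is contained in no $x'$-full layer. Hence $e_{x'}(F)=0$, that is, $x'(F)=|U|-1$. As $|U\cap V(x')|\le|U|-1$, equality holds in (1), and $U$ is closed for $x'$. □

## 4 The exchange argument

We now prove Theorem 2 and deduce the polyhedral description.

*Proof of Theorem 2* We use induction on $|\mathcal H|$, for all weight functions at once. The case $\mathcal H=\emptyset$ is trivial. Otherwise choose $C\in\mathcal H$, and let $\mathcal H'=\mathcal H\setminus\{C\}$. It suffices to show that every node is exposed by an $\mathcal H'$-matching of weight $\nu_{\mathcal H}(c)$. For then $c$ is critical for $\mathcal H'$, with the same optimum, and the induction hypothesis applies.

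Suppose that this fails for a node $u$. Let $x$ be a $c$-optimal $\mathcal H$-matching exposing $u$. Let $x'$ be a $c$-optimal $\mathcal H$-matching exposing some node $v$ of $C$. Then $x'$ is an $\mathcal H'$-matching, so it covers $u$. By Farkas' lemma, one of the following two cases holds.

*Case 1: $x-x'=\sum_i\lambda_i(z_i-x')$ for some $\mathcal H'$-matchings $z_i$ and numbers $\lambda_i>0$.*

We have $c\cdot(x-x')=0$ and $c\cdot(z_i-x')\le0$ for each $i$. So every $z_i$ has weight $\nu_{\mathcal H}(c)$. The degree of $x-x'$ at $u$ is negative, so some $z_i$ exposes $u$. This contradicts the choice of $u$.

*Case 2: there is a vector $a\in\mathbb R^E$ with $a\cdot x>a\cdot x'=\nu_{\mathcal H'}(a)$.*

Lemma 1, applied to $a$ and $\mathcal H'$, gives $y\ge0$ such that $a^y$ is critical for $\mathcal H'$. By the induction hypothesis and Lemma 3, the level system $\mathcal F$ of $a^y$ is valid for $\mathcal H'$, and

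$$\|\mathcal F\|=\nu_{\mathcal H'}(a^y)=a\cdot x'-y(V).$$

By (11) and (13), every $\mathcal H$-matching $z$ satisfies $z(\mathcal F)\ge a^y\cdot z\ge a\cdot z-y(V)$. Hence $x(\mathcal F)>\|\mathcal F\|$ and $x'(\mathcal F)\ge\|\mathcal F\|$.

Let $U$ be the set given by Lemma 4. It contains $v$, and it does not contain $u$ because $U\subseteq V(x)$. Since $U$ is closed for $x$ and $x'$, both

$$x_1=x'|_{E[U]}+x|_{E[V\setminus U]}\qquad\text{and}\qquad x_2=x|_{E[U]}+x'|_{E[V\setminus U]}$$

are $\mathcal H$-matchings. Their sum is $x+x'$, so both are $c$-optimal. Now $x_1$ exposes $v$, so it is an $\mathcal H'$-matching. It also exposes $u$, which is again a contradiction. □

Lemma 1, Theorem 2 and Lemma 3, applied in this order, give the following.

**Proposition 1** *For every $c\in\mathbb R^E$ there is a vector $y\ge0$, integer if $c$ is integer, such that the level system $\mathcal F$ of $c^y$ is valid and $\nu_{\mathcal H}(c)=y(V)+\|\mathcal F\|$.* □

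*Proof of Theorem 3* The points of $\mathcal P$ satisfy (3)–(5) by definition. Conversely, let $x$ satisfy (3)–(5). For any $c$, take $y$ and $\mathcal F$ from Proposition 1. Then

$$c\cdot x=y(V)+c^y\cdot x\le y(V)+x(\mathcal F)\le y(V)+\|\mathcal F\|=\nu_{\mathcal H}(c).$$

So no hyperplane separates $x$ from the $\mathcal H$-matchings, and $x$ is a convex combination of them. By (4), only perfect ones occur with a positive coefficient. □

## 5 Total dual integrality

Proposition 1 already provides integer potentials. A parity argument shows that the multiplicities are then integer too.

**Lemma 5** *If $c$ and $y$ are integer and the level system of $c^y$ is nice, then its multiplicities are integer.*

*Proof* Let $F$ be a maximal layer and $U=V(F)$. For $w\in U$, take a matching $M$ that satisfies (2) and exposes $w$. Then $M\cap F$ covers exactly $U-w$, and by (13),

$$\sum_{\text{layers }F'\subseteq F}m(F')(|V(F')|-1)=2c^y(M\cap F)=2c(M\cap F)-y(U)+y_w.$$

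The left side does not depend on $w$. So the numbers $y_w$, $w\in U$, all have the same parity, and $c^y$ is integer on $F$. Every edge of positive $c^y$-weight lies in a maximal layer. Hence $(c^y)^+$ is integer, and so is $m$. □

*Proof of Theorem 5* Every $\mathcal H$-matching has $x(E)=|V(x)|$, and a perfect one exists. So for a large integer $K$, all $(c+K)$-optimal $\mathcal H$-matchings are perfect. Apply Proposition 1 to $c+K$, obtaining $y'$ and $\mathcal F$, and put $y_v=y'_v-K$ for $v\in V$. Then

$$\max_{x\in\mathcal P}c\cdot x=\nu_{\mathcal H}(c+K)-K|V|=y(V)+\|\mathcal F\|.$$

Since $c^y=(c+K)^{y'}$, the system $\mathcal F$ is the level system of $c^y$. Now (13) gives (10), with equality on the layers because $c^y$ is positive there. If $c$ is integer, then so is $y$, and so is $m$ by Lemma 5. □

*Proof of Theorem 4* The points of $\mathcal P$ satisfy (6)–(9). The convex hull of the $\mathcal H$-matchings is a rational polytope, so integer vectors $c$ suffice in the proof of Theorem 3. By Lemma 5, that proof then uses only systems with integer multiplicities. Hence (6)–(9) describes $\mathcal P$.

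The remaining rounding step is the one in [10]. Suppose that $\mathcal P\ne\emptyset$ and $c$ is integer, and take integer $y$ and $\mathcal F$ from Theorem 5. Let $U=\{v:y_v\text{ is odd}\}$. Give the dual value $p_v=\lfloor y_v/2\rfloor$ to equation (7) at $v$. Give the value 1 to inequality (8) for $U$ and to inequality (9) for $\mathcal F$, and 0 to the other rows of (8) and (9).

For each edge $uv$, the number $c_{uv}-\chi_{\mathcal F}(uv)$ is an integer, so (10) yields

$$p_u+p_v+\chi_{E[U]}(uv)=\left\lfloor\tfrac12(y_u+y_v)\right\rfloor\ge c_{uv}-\chi_{\mathcal F}(uv).$$

This integer dual solution is therefore feasible. Its value is

$$2p(V)+|U|+\|\mathcal F\|=y(V)+\|\mathcal F\|=\max_{x\in\mathcal P}c\cdot x,$$

so it is optimal. □
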